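# Estimating Quantile Functions from Pathwise Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation run often returns a pathwise derivative along with its output. We ask how much these derivatives reveal about the $\alpha$-quantile as a function of the parameter $\theta$, when $n$ runs with independent inputs are spread over the parameter space. We assume that the output is Lipschitz in $\theta$. Near the quantile, we also assume that the distribution function is Hölder of known order $\beta>1$, the density is bounded below, and the derivative has an exponential moment. For scalar $\theta$, we construct an estimator with mean square error $O(\log n/n)$, whereas the optimal rate without derivatives is $n^{-2\beta/(2\beta+1)}$. Over a sufficiently large class of such models, the minimax integrated mean square error is asymptotic to $\sigma_*\log n/(4\pi\beta f_*n)$, even with sequential designs. Here $f_*$ bounds the density at the quantile from below, and $\sigma_*^2$ bounds the conditional variance of the derivative given the output. For $d\ge2$ parameters, the minimax rate is $n^{-2\beta/(2\beta+d-1)}$. For scalar $\theta$, we also show that a procedure loses a power of $n$ if it reads derivatives only from runs within a polynomially small distance of the quantile, as the batched sensitivity estimator does with polynomially large batches.

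*Subject classifications:* quantile; sensitivity analysis; simulation metamodeling; minimax estimation.

## 1. Introduction

Choosing a base-stock level or a portfolio position by a quantile criterion requires the quantile $q(\theta)$ of an output $h(\theta,X)$ over a range of $\theta$. Infinitesimal perturbation analysis (IPA) often supplies the derivative $\nabla_\theta h(\theta,X)$ at little extra cost. It needs only one sample path, so it can be used even when the random inputs cannot be replayed.

Hong (2009) showed that $\nabla q(\theta)$ is the conditional mean of this derivative given $h(\theta,X)=q(\theta)$. He also observed that the derivative of the sample quantile is generally inconsistent, because the corresponding conditional variance is positive. His remedy averages the derivatives of runs whose outputs are close to the quantile, all at one value of $\theta$.

We ask what the derivatives are worth for estimating $q$ itself. For a mean and a scalar parameter, one integrates unbiased derivative estimates and obtains the whole curve at rate $n^{-1/2}$. For a quantile, the derivative to be integrated is conditioned on an event of probability zero. We show that this obstacle costs only a factor $\log n$ in mean square error (MSE), with a coefficient proportional to the conditional standard deviation that makes IPA inconsistent. Attaining this rate requires derivatives from runs that batching would discard.

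### 1.1. Literature Review

Work on quantile sensitivities has concentrated on a single parameter value. Liu and Hong (2009) replace batching by kernel smoothing. Fu et al. (2009) use model structure through conditional Monte Carlo. Jiang and Fu (2015) give a more direct analysis of the IPA estimators.

Without derivatives, estimating $q$ is nonparametric quantile regression. For smoothness $\beta$ in dimension $d$, the optimal squared error has order $n^{-2\beta/(2\beta+d)}$ (Stone 1982, Chaudhuri 1991). The closest work in simulation is Chen and Kim (2016). They build kriging metamodels for value-at-risk that can incorporate gradient estimates, following Chen et al. (2013). We know of no minimax theory for quantile functions with pathwise derivatives.

Such a theory exists for means. Hall and Yatchew (2007) show that first-derivative data give the rate $n^{-2\beta/(2\beta+d-1)}$. Dai (2022) obtains minimax rates in tensor product spaces, including $n^{-1}$ for $d=1$ and $n^{-1}\log n$ for $d=2$ with full gradients. These results need unbiased, or nearly unbiased, observations of the derivative of the target. IPA does not supply them for a quantile. Nor does it supply them for a probability, because an indicator has pathwise derivative zero.

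Our estimator uses the classical recovery of a function from its gradient through the fundamental solution of the Laplacian. In Monte Carlo, the same device underlies the density formula of Malliavin and Thalmaier (2006), whose singular kernel is regularized by Kohatsu-Higa and Yasuda (2009). Jacobson et al. (2013) use its winding-number form in geometry processing. Our lower bounds use the van Trees inequality (Gill and Levit 1995) and, as in Pinsker's theorem, a truncated Gaussian prior (see Tsybakov 2009).

### 1.2. Contributions and Organization

We state the model in §2. In §3, we use derivatives to remove the bias of a heavily smoothed estimator of the distribution function. In §4, we invert this estimator and bound its pointwise and uniform errors. In §5, we prove a central limit theorem for scalar $\theta$.

In §6, we prove matching lower bounds for the integrated MSE, with the exact constant when $d=1$. In §7, we show, for $d=1$, that procedures using only derivatives from runs very near the quantile cannot attain this rate. We conclude in §8.

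## 2. Problem Definition

Let $\Theta=(-1,2)^d$ and $\Theta_0=[0,1]^d$. Let $h(\theta,X)$ be real valued and jointly measurable, and write $Y(\theta)=h(\theta,X)$ and $D(\theta)=\nabla_\theta h(\theta,X)$. Let $F(t;\theta)=\Pr\{Y(\theta)\le t\}$. We fix $\alpha\in(0,1)$ and put $q(\theta)=\inf\{t:F(t;\theta)\ge\alpha\}$.

A *procedure* makes $n$ runs. Run $i$ selects $\theta_i\in\Theta$, possibly at random and in response to earlier runs. It returns
$$Y_i=h(\theta_i,X_i),\qquad D_i=\nabla_\theta h(\theta_i,X_i),$$
where $X_i$ is an independent, unobserved copy of $X$. The function $h$ is otherwise unknown. The risk of the resulting estimator is
$$\mathcal R(\hat q,h)=\mathrm E\int_{\Theta_0}(\hat q(\theta)-q(\theta))^2\,d\theta .$$

Our first assumption is Assumption 1 of Hong (2009).

**Assumption 1.** *For each $\theta$, $D(\theta)$ exists w.p.1. The map $\theta\mapsto h(\theta,X)$ is Lipschitz on $\Theta$, with an integrable random Lipschitz constant.*

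Fix $\beta>1$ and $L\ge1$, and let $m=\lceil\beta\rceil-1$. We write $\|\cdot\|_\beta$ for the smallest constant that bounds all partial derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of those of order $m$. Let
$$S=\{(\theta,t):\theta\in\Theta,\ |t-q(\theta)|<1/L\}.$$

**Assumption 2.** *The function $q$ is continuous and $|q|\le L$. On $S$, we have $\|F\|_\beta\le L$ and $f:=\partial_tF\ge1/L$.*

The implicit function theorem gives $\nabla q=-\nabla_\theta F/f$ at $t=q(\theta)$, so $q$ is Lipschitz.

**Assumption 3.** *For $(\theta,t)\in S$, $\mathrm E[\exp(|D(\theta)|/L)\mid Y(\theta)=t]\le L$.*

Let $\mathcal H$ be the class of models satisfying Assumptions 1–3. Define
$$g(t;\theta)=\mathrm E[D(\theta)\mid Y(\theta)=t],\qquad \sigma^2(t;\theta)=\mathrm{Var}[D(\theta)\mid Y(\theta)=t],$$
the latter for $d=1$ only. Then $\sigma^2(q(\theta);\theta)$ is the variance of the limit law of the unbatched IPA estimator described by Hong (2009, §5).

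Throughout, $n$ is large and $C$ denotes a positive constant that does not depend on $n$, $\theta$, or $h\in\mathcal H$. Terms $O(\cdot)$ and $o(\cdot)$ are uniform in the same sense, unless a model and a point have been fixed.

## 3. An Estimator of the Distribution Function

We begin with an integrated version of Hong's formula for probability sensitivities.

**Lemma 1.** *Under Assumption 1, every smooth $\psi$ with compact support in $\Theta\times\mathbb R$ satisfies*
$$\int\mathrm E[\psi(\theta,Y(\theta))]\,d\theta=-\iint F\,\partial_t\psi\,dt\,d\theta,\qquad
\int\mathrm E[D(\theta)\psi(\theta,Y(\theta))]\,d\theta=\iint F\,\nabla_\theta\psi\,dt\,d\theta .$$

**Proof.** For bounded $\varphi$ with compact support, Fubini's theorem gives
$$\mathrm E\int_{Y(\theta)}^\infty\varphi(t)\,dt=\int\varphi(t)F(t;\theta)\,dt.\tag{1}$$
Taking $\varphi=-\partial_t\psi(\theta,\cdot)$ proves the first identity.

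For fixed $X$, the function $\theta\mapsto\int_{Y(\theta)}^\infty\psi(\theta,t)\,dt$ is Lipschitz with compact support. Hence its gradient,
$$\int_{Y(\theta)}^\infty\nabla_\theta\psi(\theta,t)\,dt-D(\theta)\psi(\theta,Y(\theta)),$$
integrates to zero. Assumption 1 allows us to take expectations, and (1) gives the second identity. □

In particular, $g=-\nabla_\theta F/f$ almost everywhere on $S$, and we use this version of $g$. It is locally Hölder of order $\nu=\min(\beta-1,1)$, uniformly over $\mathcal H$, and $g(q(\theta);\theta)=\nabla q(\theta)$.

We draw the $\theta_i$ independently from a known density $p$ that is continuous and positive on $\Theta$. Set
$$b=n^{-1/(2\beta+d-1)},\qquad R=(\log n)^{-1/2},\qquad
v_n=\begin{cases}\log n,&d=1,\\ b^{1-d},&d\ge2.\end{cases}$$

Write $z=(u,w)\in\mathbb R^d\times\mathbb R$. Let $K$ be a smooth radial kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m$. Put $K_r(z)=r^{-d-1}K(z/r)$ and $M(r)=\int_{|z|\le r}K$. With $\omega_d$ the area of the unit sphere in $\mathbb R^{d+1}$, define
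$$V(z)=(V_u(z),V_w(z))=\frac{z}{\omega_d|z|^{d+1}}\,\big[M(|z|/b)-M(|z|/R)\big].$$

We have $zM(|z|)/(\omega_d|z|^{d+1})=z\int_0^1K(yz)y^d\,dy$. This field is smooth, and its divergence is $\int_0^1\partial_y[y^{d+1}K(yz)]\,dy=K(z)$. Therefore $V$ is smooth, vanishes for $|z|>R$, and satisfies
$$\operatorname{div}V=K_b-K_R,\qquad |\nabla^lV(z)|\le C(|z|\vee b)^{-d-l},\quad l=0,1,2.\tag{2}$$

Fix $0<s_-\le s_+$, and let $\Gamma=[-L^2,L^2]^d\times[s_-,s_+]$. Given a target $(\theta,t)$ and a slope and scale $(\gamma,s)\in\Gamma$, we transform run $i$ to
$$u_i=\theta_i-\theta,\qquad w_i=\frac{Y_i-t-\gamma\cdot u_i}{s},\qquad Z_i=\frac{D_i-\gamma}{s}.$$
Its contribution to the estimator is
$$\xi_i=\frac1{p(\theta_i)}\left[\int_{w_i}^\infty K_R(u_i,w)\,dw+Z_i\cdot V_u(u_i,w_i)-V_w(u_i,w_i)\right].\tag{3}$$
The first term is an ordinary kernel estimator with the large bandwidth $R$. The other terms reduce its bias to that of bandwidth $b$.

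Call $(\theta,t,\gamma,s)$ *admissible* if $\theta\in\Theta_0$, $|t-q(\theta)|\le2R$, and $(\gamma,s)\in\Gamma$.

**Lemma 2.** *Under Assumptions 1–3, the following hold for admissible arguments.*

(a) *$\mathrm E\xi_i=F(t;\theta)+O(b^\beta)$ and $\mathrm E\,\partial_t\xi_i=f(t;\theta)+o(1)$.*

(b) *For integers $k\ge2$,*
$$\mathrm E|\xi_i|^k\le C^kk!\,v_nb^{-d(k-2)},\qquad \mathrm E|\partial_t\xi_i|^k\le C^kk!\,b^{-(d+1)(k-1)}.$$

(c) *Let $d=1$ and $t=q(\theta)$, and evaluate $f$ and $\sigma$ at $(q(\theta);\theta)$. If $\sigma$ is continuous there, then, uniformly in $(\gamma,s)$,*
$$\mathrm E\xi_i^2=\frac{f\log n}{8\pi\beta p(\theta)}\left(s+\frac{\sigma^2+(q'(\theta)-\gamma)^2}{s}\right)+o(\log n).\tag{4}$$
*If instead $\sigma\le\sigma_*$ on $S$, then (4) holds as an upper bound with $\sigma_*$ in place of $\sigma$, uniformly in $\theta$ and $h$.*

**Proof.** The transformed model $u\mapsto[h(\theta+u,X)-t-\gamma\cdot u]/s$ satisfies Assumption 1. Its distribution function is
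$$F^*(z)=F(t+\gamma\cdot u+sw;\theta+u).$$
The ball $|z|\le R$ corresponds to a subset of $S$. On this ball, $\|F^*\|_\beta\le C$, and $(u_i,w_i)$ has the bounded density $s\,p(\theta+u)f^*(z)$, where $f^*(z)=f(t+\gamma\cdot u+sw;\theta+u)$.

(a) By (1), Lemma 1, and (2),
$$\mathrm E\xi_i=\int F^*(K_R+\operatorname{div}V)\,dz=\int F^*K_b\,dz .$$
Taylor's theorem and the vanishing moments give the first claim. Differentiating in $t$ gives $\mathrm E\,\partial_t\xi_i=\int f^*K_b=f(t;\theta)+O(b^\nu)$.

(b) The first term of (3) is at most $CR^{-d}1\{|u_i|\le R\}$ in absolute value. Its $k$th absolute moment is therefore at most $C^kR^{-d(k-1)}\le C^kv_nb^{-d(k-2)}$. By Assumption 3 and (2), the remaining terms have $k$th absolute moment at most
$$C^kk!\int_{|z|\le R}(|z|\vee b)^{-dk}dz\le C^kk!\,b^{-d(k-2)}\int_0^R(r\vee b)^{-2d}r^d\,dr .$$
The last integral is $O(v_n)$. Similarly,
$$|\partial_t\xi_i|\le C(1+|Z_i|)(|z_i|\vee b)^{-d-1}1\{|z_i|\le R\},\qquad z_i=(u_i,w_i),$$
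and integration gives the second bound.

(c) The first term of (3) has second moment $O(1/R)=o(\log n)$, so by the Cauchy–Schwarz inequality it may be ignored. Put $\mu(r)=M(r/b)-M(r/R)$. The remaining terms have second moment
$$\int\frac{s f^*(z)}{p(\theta+u)}\,\frac{\mu(|z|)^2}{4\pi^2|z|^4}
\left[u^2\frac{\sigma^2+(g-\gamma)^2}{s^2}-2uw\frac{g-\gamma}{s}+w^2\right]dz,$$
where $g$ and $\sigma$ are evaluated at the point corresponding to $z$. Since $M(r)=O(r^2)$ for $r\le1$ and $M(r)=1$ for $r\ge1$,
$$\int_0^R\mu(r)^2\,\frac{dr}r=\log(R/b)+O(1)\sim\frac{\log n}{2\beta}.$$
Because $R\to0$, replacing $f^*$, $p$, $g$, and $\sigma$ by their values at $z=0$ causes an error $o(\log n)$. For the upper bound, we replace $\sigma$ by $\sigma_*$ instead. In polar coordinates, the angular integrals of $u^2/|z|^2$, $uw/|z|^2$, and $w^2/|z|^2$ are $\pi$, $0$, and $\pi$. This gives (4). □

**Remarks.** (1) For $d=1$ and $b\le|z|\ll R$, the correction in (3) is essentially
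$$\frac1{2\pi}\,\frac{uZ-w}{u^2+w^2}.$$
This is the rate at which the sample path winds around the target. A nearly horizontal path turns through about half a revolution as it passes, and the direction tells whether it passes below or above. A run at a random $\theta_i$ samples this rate of turning.

(2) Every dyadic annulus between radii $b$ and $R$ contributes about the same variance. This is the source of the logarithm.

## 4. From the Distribution Function to the Quantile Function

We reserve two pilot groups of $n_0=\lceil n/\log n\rceil$ runs each, leaving $n_1=n-2n_0$ main runs. Partition $\Theta_0$ into $\lceil R^{-2}\rceil^d$ congruent cubes. On each cube $B$, define the following constants.

- Let $\tilde q$ be the sample $\alpha$-quantile of the first-group outputs with $\theta_i\in B$, projected onto $[-L,L]$.
- Take the second-group runs with $\theta_i\in B$ and $|Y_i-\tilde q|\le R$. Let $(\gamma,s)$ be the sample mean and standard deviation of their derivatives, projected onto $\Gamma$. For $d\ge2$, take $s=s_-$.

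Empty groups are assigned arbitrary values in the stated ranges.

**Lemma 3.** *Under Assumptions 1–3, there is an event $A_n$, determined by the pilot runs, with $\Pr(A_n^c)\le Cn^{-2}$, on which*
$$|\tilde q(\theta)-q(\theta)|\le R/2,\qquad|\gamma(\theta)-\nabla q(\theta)|\le CR^\nu\qquad\text{for all }\theta\in\Theta_0 .$$
*If $d=1$ and $\sigma$ is continuous at $(q(\theta);\theta)$, then $s(\theta)$ converges in probability to the projection $s_\infty$ of $\sigma(q(\theta);\theta)$ onto $[s_-,s_+]$.*

**Proof.** Fix a cube $B$ with center $\theta_B$. The function $q$ varies by $O(R^2)$ on $B$. So, given $\theta_i\in B$, the probability that $Y_i\le q(\theta_B)+R/4$ is at least $\alpha+R/C$. The symmetric bound holds at $q(\theta_B)-R/4$.

Chernoff's bound shows that $B$ contains at least $\sqrt n$ first-group runs. Hoeffding's inequality then places $\tilde q$ within $R/4$ of $q(\theta_B)$. Both statements fail with probability smaller than any power of $n$.

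Given such a $\tilde q$, each second-group run is selected with probability at least $R^{2d+1}/C$. So at least $\sqrt n$ are selected, with a failure probability of the same order. Given their indices, their derivatives are i.i.d. with bounded exponential moments. Their common mean is an average of $g$ over points within $O(R)$ of $(\theta_B,q(\theta_B))$. Bernstein's inequality and the Hölder continuity of $g$ give the bound on $\gamma$. We then take a union bound over the cubes.

Under the continuity assumption, the variance of the selected derivatives tends to $\sigma^2(q(\theta);\theta)$. Their fourth moments are bounded, so Chebyshev's inequality proves the last claim. □

Let $\hat F(t;\theta)$ be the average of (3) over the main runs, using $(\gamma(\theta),s(\theta))$. Let $\hat q(\theta)$ be the smallest solution of
$$\hat F(t;\theta)=\alpha,\qquad|t-\tilde q(\theta)|\le R,$$
and put $\hat q(\theta)=\tilde q(\theta)$ if there is none. The construction uses $\beta$, $L$, and $p$, but no other knowledge of $h$.

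**Theorem 1.** *Under Assumptions 1–3,*
$$\sup_{\theta\in\Theta_0}\mathrm E(\hat q(\theta)-q(\theta))^2\le \frac{Cv_n}n=
\begin{cases}Cn^{-1}\log n,&d=1,\\ Cn^{-2\beta/(2\beta+d-1)},&d\ge2.\end{cases}$$
*Moreover, with probability at least $1-Cn^{-2}$,*
$$\sup_{\theta\in\Theta_0}|\hat q(\theta)-q(\theta)|\le C\sqrt{v_n\log n/n}.$$

**Proof.** Condition on a pilot outcome in $A_n$. Every $(\theta,t)$ with $\theta\in\Theta_0$ and $|t-\tilde q(\theta)|\le R$ is then admissible. We claim that, except with probability $Cn^{-2}$, simultaneously at all these points,
$$|\hat F-F|\le C\sqrt{v_n\log n/n},\qquad|\partial_t\hat F-f|=o(1).\tag{5}$$

At one point, Lemma 2(b) and Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) bound the deviations of $\hat F$ and $\partial_t\hat F$ from their means by
$$C\left(\sqrt{\frac{v_n\log n}n}+\frac{\log n}{nb^d}\right)
\quad\text{and}\quad
C\left(\sqrt{\frac{\log n}{nb^{d+1}}}+\frac{\log n}{nb^{d+1}}\right).$$
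The failure probability is below any prescribed power of $n$ if $C$ is large enough. Now $nb^{d+1}=b^{-2(\beta-1)}$ grows as a power of $n$, and $v_n\ge b^{1-d}$. So the first bound is dominated by its first term, and the second bound tends to zero. The biases are covered by Lemma 2(a) and $b^{2\beta}\le v_n/n$.

Within each pilot cube, (2) shows that $\hat F$ and $\partial_t\hat F$ are Lipschitz in $(\theta,t)$, with constant at most
$$Cb^{-d-2}\,n_1^{-1}\sum_i\big(1+|D_i|1\{(\theta_i,Y_i)\in S\}\big).$$
By Markov's inequality, this is at most $Cn^4$ except with probability $Cn^{-2}$. A union bound over a grid of mesh $n^{-5}$ proves (5).

When (5) holds, $\hat F(\cdot;\theta)$ is strictly increasing on the search interval. It is below $\alpha$ at $q(\theta)-R/2$ and above $\alpha$ at $q(\theta)+R/2$. The mean value theorem gives, uniformly in $\theta$,
$$\hat q(\theta)-q(\theta)=-\frac{\hat F(q(\theta);\theta)-\alpha}{f(q(\theta);\theta)+o(1)} .\tag{6}$$
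Together with (5), this proves the uniform bound. Since $|\hat q-q|\le2L+1$ always, (6) also gives
$$\mathrm E(\hat q(\theta)-q(\theta))^2\le\frac{1+o(1)}{f(q(\theta);\theta)^2}\left(\frac{\mathrm E[\xi_i^21_{A_n}]}{n_1}+Cb^{2\beta}\right)+Cn^{-2},\tag{7}$$
where $\xi_i$ is a main-run term evaluated at $t=q(\theta)$. Lemma 2(b) completes the proof. □

For $d=1$, any point that minimizes $\hat q$ to within $1/n$ therefore minimizes $q$ over $[0,1]$ to within $C\log n/\sqrt n$, with probability at least $1-Cn^{-2}$. This needs neither convexity nor sequential sampling.

## 5. A Central Limit Theorem

**Theorem 2.** *Let $d=1$, let Assumptions 1–3 hold, and fix $\theta\in\Theta_0$. Suppose that $\sigma$ is continuous at $(q(\theta);\theta)$, and evaluate $f$ and $\sigma$ there. Then*
$$\sqrt{\frac n{\log n}}\,\big(\hat q(\theta)-q(\theta)\big)\Rightarrow N(0,\Sigma(\theta)),\qquad
\Sigma(\theta)=\frac{s_\infty+\sigma^2/s_\infty}{8\pi\beta\,p(\theta)f}.$$
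*In particular, if $\sigma\in[s_-,s_+]$, then*
$$\Sigma(\theta)=\frac{\sigma}{4\pi\beta\,p(\theta)f}.\tag{8}$$

**Proof.** Condition on a pilot outcome in $A_n$. The main-run terms $\xi_i$ at $t=q(\theta)$ are i.i.d. By Lemmas 2 and 3, their conditional variance is at least $(\log n)/C$, and its ratio to $\log n$ tends in probability to $f^2\Sigma(\theta)$.

Their third absolute moment is $O(b^{-1}\log n)$. The Berry–Esseen bound for their standardized sum is therefore $O(b^{-1}(n\log n)^{-1/2})$, which tends to zero because $\beta>1$. Their bias is $O(b^\beta)=O(n^{-1/2})$, which is negligible. The result follows from (6), since $n_1\sim n$. □

Let $\hat v$ be the average of $(\xi_i-\alpha)^2$ over the main runs, evaluated at $t=\hat q(\theta)$. The appendix shows that $\hat v/\log n\to f^2\Sigma(\theta)$ in probability. By (5) and Theorem 2, the interval
$$\hat q(\theta)\pm z_{1-\delta/2}\,\frac{\sqrt{\hat v/n_1}}{\partial_t\hat F(\hat q(\theta);\theta)}$$
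has asymptotic coverage $1-\delta$, where $z_{1-\delta/2}$ is the standard normal quantile.

**Remarks.** (1) The variance (8) is linear in the standard deviation $\sigma$. It does not contain the factor $\alpha(1-\alpha)$ familiar from sample quantiles. By the Cauchy–Schwarz inequality, its integral over $[0,1]$ is smallest when $p$ concentrates there in proportion to $\sqrt{\sigma/f}$.

(2) Hong's example of inconsistency is $h=\theta X_1+X_2$ with independent standard normal inputs. There $\sigma=(1+\theta^2)^{-1/2}$ and $f=\varphi(z_\alpha)(1+\theta^2)^{-1/2}$, where $\varphi$ is the standard normal density. So (8) equals $1/[4\pi\beta p(\theta)\varphi(z_\alpha)]$.

## 6. Minimax Optimality

For $d=1$ and $f_*,\sigma_*>0$, let $\mathcal H_*$ consist of the models in $\mathcal H$ with $f(q(\theta);\theta)\ge f_*$ for all $\theta$ and $\sigma\le\sigma_*$ on $S$. Infima below are over all procedures, including sequential ones.

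**Theorem 3.** *There is an $L_0$, depending only on $\alpha,\beta,d$ and, in part (a), on $f_*,\sigma_*$, such that the following hold for $L\ge L_0$.*

(a) *If $d=1$, then*
$$\lim_{n\to\infty}\frac n{\log n}\,\inf\sup_{h\in\mathcal H_*}\mathcal R(\hat q,h)=\frac{\sigma_*}{4\pi\beta f_*}.$$

(b) *If $d\ge2$, then $\inf\sup_{h\in\mathcal H}\mathcal R(\hat q,h)$ lies between two positive constant multiples of $n^{-2\beta/(2\beta+d-1)}$.*

We first construct a family of models and then bound the Bayes risk over it. Constants may now also depend on the fixed ingredients of the construction.

### 6.1. A Family of Models

Choose $f_1\in(f_*,2f_*]$ and $\sigma_1\in[\sigma_*/2,\sigma_*)$. Outside part (a), take $f_*=\sigma_*=1$. Let $F_0$ be a smooth distribution function with positive density and bounded derivatives, such that $F_0(t)=\alpha+f_1t$ for $|t|\le2t_1$. By rescaling one such function, we may take $t_1>0$ and the derivative bounds to depend only on $\alpha$ and $f_*$.

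Let $\epsilon=\epsilon_n\to0$. We consider smooth functions $a(\theta,t)$ on $\mathbb R^{d+1}$ with
$$a=0\text{ for }|t|>t_1,\qquad\|a\|_\beta\le1,\qquad|a|,\ |\partial_ta|,\ |\nabla_\theta a|\le\epsilon.\tag{9}$$
Then $F_a=F_0-f_1a$ is a distribution function in $t$ with positive density $f_a$. For a uniform variable $U$, let $W(\theta)=F_a^{-1}(U;\theta)$. Its gradient is $g_a(W(\theta);\theta)$, where
$$g_a=\frac{\nabla_\theta a}{1-\partial_ta},\qquad|g_a|\le2\epsilon .$$

Let $G_l,G_l'$ be standard normal variables, independent of each other and of $U$. Writing $\theta^{(l)}$ for the coordinates of $\theta$, define
$$h_a(\theta,X)=W(\theta)+\frac{\sigma_1}n\sum_{l=1}^d\big(G_l\sin n\theta^{(l)}+G_l'\cos n\theta^{(l)}\big).$$
Rotation invariance of the normal law shows that, at each $\theta$,
$$Y=W+\frac{\sigma_1\sqrt d}{n}\,G_0,\qquad D=g_a(W;\theta)+\sigma_1G,\tag{10}$$
where $G_0\in\mathbb R$ and $G\in\mathbb R^d$ are standard normal and $W,G_0,G$ are independent.

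The $\alpha$-quantile $q_a$ of $W$ solves $q_a=a(\theta,q_a)$. The distribution function of $Y$ is a normal convolution of $F_a$, and it differs from $F_a$ by $O(1/n)$. Hence the quantile $q$ of $h_a$ satisfies
$$|q(\theta)-a(\theta,0)|\le2\epsilon|a(\theta,0)|+C/n.\tag{11}$$

We now check the assumptions. The Lipschitz constant of $h_a$ is at most $2\epsilon+\sigma_1\sum_l(|G_l|+|G_l'|)$. Convolution does not increase Hölder norms, and the density of $Y$ is $f_1+o(1)$ on $[-t_1,t_1]$. By (10), the conditional exponential moments of $D$ are bounded, and $\sigma^2\le\sigma_1^2+4\epsilon^2$ when $d=1$.

Thus $h_a\in\mathcal H$ for $L\ge L_0$ and large $n$, and $h_a\in\mathcal H_*$ when $d=1$. The threshold $L_0$ does not depend on the choice of $f_1$ and $\sigma_1$.

### 6.2. A Bound on the Bayes Risk

Let $\{\phi_k\}$ be finitely many smooth functions that vanish for $|t|>t_1$, with $\{\phi_k(\cdot,0)\}$ orthonormal in $L^2(\Theta_0)$. Put $a_c=\sum_kc_k\phi_k$. Let $\lambda$ be a prior density for $c$ such that $\sqrt\lambda$ is Lipschitz with compact support, and such that $a_c$ satisfies (9) on that support. For $T\in(0,\infty]$, define
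$$J_k=4\int(\partial_{c_k}\sqrt\lambda)^2dc,\qquad
e_k(\theta)=f_1\int(\partial_t\phi_k)^2dt+\frac{f_1}{\sigma_1^2}\int_{|t|\le T}|\nabla_\theta\phi_k|^2dt .$$

Consider the experiment in which run $i$ reveals $W_i$, and also reveals $D_i$ if $|W_i|\le T$. By (10), one can generate $Y_i$ from $W_i$ by adding independent noise. So for $T=\infty$, every procedure of §2 is a randomized procedure in this experiment.

**Lemma 4.** *For every procedure in this experiment, there is a probability measure $\Pi$ on $\Theta$ such that*
$$\left(\int\mathcal R(\hat q,h_{a_c})\lambda(c)\,dc\right)^{1/2}\ge
\left(\sum_k\frac1{(1+C\epsilon)\,n\int e_k\,d\Pi+J_k}\right)^{1/2}-2\epsilon\,(\mathrm E_\lambda|c|^2)^{1/2}-\frac Cn .$$

**Proof.** Write $a=a_c$. One run at $\theta$ has Fisher information for $c_k$ equal to
$$\int\frac{(\partial_{c_k}f_a)^2}{f_a}\,dt+\frac1{\sigma_1^2}\int_{|t|\le T}f_a\,|\partial_{c_k}g_a|^2dt .$$
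On $|t|\le t_1$, we have $f_a=f_1(1-\partial_ta)$, $\partial_{c_k}f_a=-f_1\partial_t\phi_k$, and
$$\partial_{c_k}g_a=\frac{\nabla_\theta\phi_k}{1-\partial_ta}+\frac{\partial_t\phi_k\,\nabla_\theta a}{(1-\partial_ta)^2}.$$
By (9), the information is at most $(1+C\epsilon)e_k(\theta)$.

We may assume $|\hat q|\le L$. Put $\hat c_k=\int_{\Theta_0}\hat q(\theta)\phi_k(\theta,0)\,d\theta$, and let $\mathcal L$ be the likelihood of all runs. Integration by parts in $c_k$ gives
$$\mathrm E\big[(\hat c_k-c_k)\,\partial_{c_k}\log(\lambda\mathcal L)\big]=1 .$$
The design rule contributes nothing to the score. Given $c$, the scores of successive runs are martingale differences. Let $\Pi$ be the average of the laws of $\theta_1,\dots,\theta_n$ under the prior. The Cauchy–Schwarz inequality then gives the van Trees bound
$$\mathrm E(\hat c_k-c_k)^2\ge\frac1{(1+C\epsilon)\,n\int e_k\,d\Pi+J_k}.$$
By Bessel's inequality, $\int_{\Theta_0}(\hat q-a_c(\cdot,0))^2\ge\sum_k(\hat c_k-c_k)^2$. The triangle inequality and (11) finish the proof. □

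### 6.3. Proof of Theorem 3

**Upper bounds.** Theorem 1 gives the upper bound in (b). For (a), fix $\eta\in(0,1)$, take $s_-=s_+=\sigma_*$, and choose $p\ge1-\eta$ on $[0,1]$. By (7), Lemma 2(c), and Lemma 3, uniformly over $\mathcal H_*$,
$$\mathcal R(\hat q,h)\le(1+o(1))\frac{\sigma_*}{4\pi\beta f_*(1-\eta)}\,\frac{\log n}n .$$
Now let $\eta\downarrow0$.

**Lower bound in (a).** Fix $\eta\in(0,1)$. Approximating $e^{-|x|}$ in the Sobolev space $H^1(\mathbb R)$ gives a smooth, compactly supported $\zeta$ with
$$\zeta(0)=1,\qquad\int(\zeta^2+\zeta'^2)\le2(1+\eta).$$
Let $N=\lfloor n^{(1-\eta)/(2\beta)}\rfloor$. For $j_0\le j\le N$, use the two functions
$$\sqrt2\cos(2\pi j\theta)\,\zeta(2\pi jt/\sigma_1),\qquad\sqrt2\sin(2\pi j\theta)\,\zeta(2\pi jt/\sigma_1).$$
The constant $j_0$ is chosen so that all of them vanish for $|t|>t_1$. With $T=\infty$, the two quantities $e_k(\theta)$ at frequency $j$ sum to
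$$\frac{4\pi jf_1}{\sigma_1}\int(\zeta^2+\zeta'^2)\le\frac{8\pi jf_1(1+\eta)}{\sigma_1}.\tag{12}$$
This sum does not depend on $\theta$, so the choice of design will play no role.

Let $\lambda_0$ make the coefficients independent, centered, and normal, with variance $\log n/(nj)$ at frequency $j$. Under $\lambda_0$, a partial derivative of $a_c$ of order $l\le m+1$ is normal at each point, with variance at most $CN^{2l}(\log n)^2/n$.

The function $a_c$ is periodic in $\theta$ and has bounded support in $t$. When $|c|\le1$, these derivatives have Lipschitz constants polynomial in $n$. A union bound over a grid of polynomial size therefore bounds them everywhere by $CN^l(\log n)^2/\sqrt n$, except with probability smaller than any power of $n$. Interpolating between orders $m$ and $m+1$ gives, on the same event,
$$\|a_c\|_\beta\le CN^\beta(\log n)^2/\sqrt n<\epsilon/2,\qquad\epsilon:=n^{-\eta/4}.$$

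Define
$$\chi(c)=\min\{1,(2-2\|a_c\|_\beta/\epsilon)^+\},\qquad\lambda=\chi^2\lambda_0\Big/\!\int\chi^2\lambda_0 .$$
The normalizing integral tends to one. The support of $\lambda$ is compact, and (9) holds on it. The function $\chi$ has a Lipschitz constant polynomial in $n$, and its gradient vanishes where $\|a_c\|_\beta<\epsilon/2$. Consequently, at frequency $j$,
$$J_k\le C\int(\partial_{c_k}\sqrt{\lambda_0})^2+C\int(\partial_{c_k}\chi)^2\lambda_0\le \frac{Cnj}{\log n}+o(1)=o(nj).$$
Also $\mathrm E_\lambda|c|^2\le C(\log n)^2/n$, so the subtracted terms in Lemma 4 are $o(n^{-1/2})$.

Apply $1/x+1/y\ge4/(x+y)$ to each pair and use (12). The Bayes risk is at least
$$(1-o(1))\sum_{j=j_0}^N\frac{\sigma_1}{2\pi jnf_1(1+\eta)}=(1-o(1))\,\frac{1-\eta}{1+\eta}\,\frac{\sigma_1}{4\pi\beta f_1}\,\frac{\log n}n .$$
Letting $\eta\downarrow0$, $f_1\downarrow f_*$, and $\sigma_1\uparrow\sigma_*$ proves (a).

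**Lower bound in (b).** Let $\phi$ be smooth and supported in $(0,1)^d\times(-1,1)$, with $\int\phi(u,0)^2du=1$. Put $r=1/\lceil1/b\rceil$ and
$$\phi_k(\theta,t)=r^{-d/2}\phi(\theta/r-k,\,t/r),\qquad k\in\{0,\dots,1/r-1\}^d .$$
Give the $c_k$ independent densities $\varrho^{-1}\cos^2(\pi x/(2\varrho))$ on $[-\varrho,\varrho]$, so that $J_k=\pi^2/\varrho^2$. Take $\varrho=\delta r^{\beta+d/2}$, where $\delta>0$ is a small constant.

The $\phi_k$ have disjoint supports in $\theta$. Hence (9) holds with $\epsilon=Cr^{\beta-1}$, and $\sum_ke_k(\theta)\le Cr^{-d-1}$ for $T=\infty$. By the arithmetic–harmonic mean inequality, the sum in Lemma 4 is at least
$$\frac{r^{-2d}}{Cnr^{-d-1}+Cr^{-2\beta-2d}}\ge\frac{r^{2\beta}}C .$$
Since $\mathrm E_\lambda|c|^2\le\delta^2r^{2\beta}$, the subtracted terms are $o(r^\beta)$. This proves (b). □

## 7. Procedures Based on Quantile Sensitivity Estimates

A natural alternative is to estimate $q$ and $q'$ at a set of design points and then fit a curve. We show that this cannot attain the rate of Theorem 3(a) if the sensitivity estimates use only runs very close to the quantile.

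Let a procedure see all outputs, but see a derivative only upon requesting it. Requests may be made at any time, on the basis of what has been seen. Call the procedure *$\rho$-local* if, for every $h\in\mathcal H$, the probability that it ever requests a $D_i$ with $|Y_i-q(\theta_i)|>\rho$ is at most $1/n$.

For example, Hong's estimator reads one derivative from each batch, that of the run attaining the sample quantile. Suppose that batches have size at least $\ell$, with $\ell/\log n\to\infty$. By Hoeffding's inequality, any procedure that uses derivatives only in this way is $\rho$-local with $\rho=C\sqrt{\log n/\ell}$. For the estimator of Liu and Hong (2009) with a compactly supported kernel, one adds a multiple of the bandwidth to $\rho$.

**Theorem 4.** *Let $d=1$, $L\ge L_0$, $\rho_n\to0$, and $\beta'=\max(\beta,2)$. For large $n$, every $\rho_n$-local procedure satisfies*
$$\sup_{h\in\mathcal H}\mathcal R(\hat q,h)\ge\frac1C\min\left\{\frac1{n\sqrt{\rho_n}},\ n^{-2\beta'/(2\beta'+1)}\right\}.$$

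**Proof.** Let $r$ be the smallest reciprocal of an integer with $r\ge\max\{\sqrt{\rho_n},\,n^{-1/(2\beta'+1)}\}$. With $\phi$ as in the last proof, take
$$\phi_k(\theta,t)=r^{-1/2}\phi(\theta/r-k,\,t/t_1),\qquad0\le k<1/r .$$
Use the same product prior, now with $\varrho=\delta n^{-1/2}$. Then $|a_c|\le C\delta(nr)^{-1/2}\le C\delta r^{\beta'}$. For small $\delta$, (9) holds with $\epsilon=Cr$. By (11), $|q|\le Cr^2$.

Except with probability $o(1/n)$, all runs satisfy $|Y_i-W_i|\le n^{-1/2}\le r^2$. In that case $|Y_i-q(\theta_i)|\le\rho_n$ implies $|W_i|\le T:=Cr^2$.

Assume again that $|\hat q|\le L$. Modify the procedure to return zero as soon as it requests a derivative with $|W_i|>T$. This changes its risk by $O(1/n)$, and Lemma 4 applies to the modified procedure. We have
$$\sum_ke_k(\theta)\le C(r^{-1}+Tr^{-3})\le C/r,\qquad J_k\le Cn .$$
So the sum in Lemma 4 is at least $r^{-2}/(Cn/r)=1/(Cnr)$. The subtracted terms are $o((nr)^{-1/2})$, and $1/n=o(1/(nr))$. The risk is therefore at least $1/(Cnr)$ for some model in the family, which is the stated bound. □

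If $\rho_n$ is at most a negative power of $n$, the loss relative to $\log n/n$ is polynomial. More generally, a local procedure can have worst-case risk $O(\log n/n)$ only if $\rho_n$ is at least of order $(\log n)^{-2}$. The estimator of §4 reads derivatives in a band of width $O((\log n)^{-1/2})$.

## 8. Conclusions

Under Assumptions 1–3, pathwise derivatives from independent runs determine a quantile function of one parameter at almost the parametric rate. The remaining logarithm is unavoidable over the class considered. Its coefficient is governed by the conditional standard deviation that makes the IPA estimator inconsistent. With more parameters, the derivatives lower the effective dimension by exactly one.

The lower bounds concern procedures that observe only outputs and derivatives from independent runs. They do not cover common random numbers or access to the internal structure of the model. Their proofs use rapidly oscillating sample paths, which Assumption 1 permits, so we make no claim for classes that also bound higher path derivatives. We have not shown that the uniform bound of Theorem 1 is sharp, and we have assumed that $\beta$ is known.

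Finally, the terms neglected in (4) are smaller than the leading term only by slowly vanishing factors. We have not examined finite-sample performance.

## Appendix

We prove that $\hat v/\log n\to f^2\Sigma(\theta)$ in probability under the conditions of Theorem 2.

**Proof.** Condition on a pilot outcome in $A_n$, and write $\xi_i(t)$ for the main-run terms. By Lemma 2(b), the variance of $n_1^{-1}\sum_i\xi_i(q)^2$ is $O(\log n/(nb^2))=o(1)$. Lemmas 2(c) and 3 then give
$$\frac1{n_1\log n}\sum_i\xi_i(q)^2\to f^2\Sigma(\theta)\quad\text{in probability.}$$

By Theorem 1, $|\hat q-q|\le\Delta:=C\log n/\sqrt n$ with probability tending to one. On that event,
$$\frac1{n_1}\sum_i(\xi_i(\hat q)-\xi_i(q))^2\le\Delta\int_{|t-q|\le\Delta}\frac1{n_1}\sum_i(\partial_t\xi_i(t))^2\,dt .$$
By Lemma 2(b), the right side has expectation $O(\Delta^2b^{-2})=o(1)$. So replacing $\xi_i(q)$ by $\xi_i(\hat q)-\alpha$ changes the root mean square of the terms by $O_P(1)$. This is negligible compared with $\sqrt{\log n}$. □
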